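# Single-leader Steering of Gradient-based Unicycle Flocks through Anisotropy of the Source Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the orientation-based flocking law of Li and Jayawardhana, in which each unicycle follower holds an offset of fixed length between its source gradient and the average gradient of its neighbors. Zero flocking error leaves one free angle per follower. We ask which of these formations the leader can produce by its own motion. We determine all reachable sets on every static connected graph, for every strongly concave $C^3$ field with bounded second and third derivatives other than a round paraboloid, provided that the field is quadratic or the offset is sufficiently small. These sets are the connected components of the synchrony strata of the graph. In particular, one collision-free formation can be steered to another if and only if followers with the same neighbors have the same cyclic order of headings in both. In non-round quadratic fields, the transfer can be kept inside any connected open set of collision-free formations. For the round paraboloid the classification fails already with five agents.

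## I. Introduction

A basic question about a leader-follower network is how much of its state one agent can command. For linear consensus, graph symmetries and equitable partitions obstruct controllability [2], [3], and asymmetric graphs can be uncontrollable too [4]. The symmetry obstruction persists in nonlinear networks [5], where it also rules out flatness near synchronized equilibria [6]. In the positive direction, Agrachev and Letrouit [7] prove that *generic* equivariant systems are controllable within each symmetry stratum. Such a theorem does not decide the question for a given control law.

Li and Jayawardhana [1] introduced a flocking law for unicycles that uses differences of a source gradient in place of relative positions. They study convergence of the flocking error. With $n$ followers, however, the zero-error formations around a fixed leader form an $n$-torus, and the motion on this torus is not analyzed in [1].

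This motion resembles that of a car with trailers, which is controllable [8]. Here every follower is hitched to the average of its neighbors, so the equations have no triangular structure. Identical units may also have hidden invariants. Bicycles with a common front track [9], equal links of an arm driven by horizontal lifting [10], and identical sinusoidally coupled oscillators [11] all move by Möbius maps and conserve cross-ratios.

This paper shows that measuring the offset in gradient space removes such invariants. For static connected graphs and fields satisfying Assumption II.1, the contributions are the following.

1) *Exact Lie rank in quadratic fields:* If the Hessian is constant and not scalar, we compute the Lie rank at every flocking state. It is full at every collision-free state, which permits safe steering. No genericity of the graph, the field or the state is required.

2) *Reachable sets in general fields:* If the Hessian is non-scalar at a single point, then for all sufficiently small offsets the reachable sets are given by an explicit decomposition that depends only on the graph.

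3) *Sharpness:* The only remaining field is the round paraboloid, which is the one simulated in [1]. There the classification fails on every graph with four twin followers.

Section II fixes the model and the problem. Section III derives the motion at zero error, and Section IV states the main results. Examples and conclusions follow in Sections V and VI. The proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Multi-unicycle System

Agent $0$ is the leader and agents $1,\dots,n$ are followers. They obey
$$\dot p_i=v_io_i,\qquad \dot\theta_i=\omega_i,\qquad o_i=(\cos\theta_i,\sin\theta_i)^\top .$$
We write $o_i^\perp=(-\sin\theta_i,\cos\theta_i)^\top$ and $z_i=e^{\mathrm i\theta_i}$, so the follower headings form a point $z\in\mathbb T^n\subset\mathbb C^n$.

**Assumption II.1** (Source Field). The field $J:\mathbb R^2\to\mathbb R$ is $C^3$ with bounded third derivatives, and $H=-\nabla^2J$ satisfies $aI\le H\le bI$ for some $a,b>0$.

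Thus $\nabla J$ is a $C^2$ diffeomorphism of the plane with a Lipschitz inverse. We put $H_i=H(p_i)$. A *round paraboloid* is a field $J^*-c\|p-p^*\|^2$ with $c>0$. Every other field has a point where $H$ is not scalar: if $J_{xy}\equiv0$, then $J=J_1(x)+J_2(y)$, and $J_1''(x)\equiv J_2''(y)$ forces both sides to be constant.

### B. Flocking Topology

The graph $\mathcal G$ on $\{0,\dots,n\}$ is static, simple, undirected and connected. Agent $i$ has neighbor set $\mathcal N_i$ and degree $N_i$. For followers $i,j$, let $P_{ij}=1/N_i$ if $j\in\mathcal N_i$ and $P_{ij}=0$ otherwise. Define the $n\times n$ matrices
$$L=I-P,\qquad K=L^{-1},\qquad D=\operatorname{diag}(N_i).$$
The grounded Laplacian $DL$ is symmetric positive definite. Hence so is $DK=D(DL)^{-1}D$, and $L$ has positive real eigenvalues. The vector $L\mathbf 1$ is nonnegative, and it is positive exactly at the neighbors of the leader.

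Followers $i,j$ are *twins* if $\mathcal N_i\setminus\{j\}=\mathcal N_j\setminus\{i\}$. This says that exchanging them is an automorphism of $\mathcal G$, so it is an equivalence relation.

Powers of vectors are taken componentwise, $[c]=\operatorname{diag}(c)$, and $\mathbf 1_C$ is the indicator vector of a set $C$.

### C. Orbits of Driftless Systems

Let $X_u$ be complete $C^1$ vector fields depending linearly on $u\in\mathbb R^2$. A *maneuver* is a finite sequence $w=(u_1,\dots,u_k)$, and $\Phi_w$ is the composition of the corresponding time-one flows. These maps form a group, whose orbits partition the state space.

We use two classical facts about smooth fields [14, Ch. 5].

- *Orbit theorem:* Each orbit is an immersed submanifold to which all iterated brackets are tangent.
- *Chow–Rashevskii theorem:* If the fields and their brackets span every tangent space of a connected manifold, any two of its points are joined by a concatenation of integral curves inside it.

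### D. Problem Formulation

For an offset $d>0$, denoted $d^*_{\nabla J}$ in [1], the flocking error of follower $i$ is
$$e_i=\frac1{N_i}\sum_{j\in\mathcal N_i}\nabla J(p_j)-\nabla J(p_i)-d\,o_i .$$
With $\beta_i=\frac1{N_i}\sum_{j\in\mathcal N_i}v_jH_jo_j$ and gains $k_{fv},k_{f\omega}>0$, the law [1, Eq. (16)] reads
$$
v_i=-k_{fv}\langle e_i,H_io_i\rangle+\frac{\langle o_i,\beta_i\rangle}{\langle o_i,H_io_i\rangle},\qquad
\omega_i=\frac{k_{f\omega}}{d}\langle e_i,o_i^\perp\rangle-\frac{\det(H_io_i,\beta_i)}{d\,\langle o_i,H_io_i\rangle}.\tag{1}
$$
It is implicit, because $\beta_i$ contains the speeds of other followers. A *flocking state* is a choice of all positions and all follower headings with $e_1=\dots=e_n=0$. It is *collision-free* if the positions are pairwise distinct.

***Flock Steering Problem:*** The followers run (1), and the leader applies piecewise continuous inputs $(v_0,\omega_0)$ of its choice. Determine the set of states reachable in finite time from each flocking state.

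As in [1, Sec. III], the agents are points and no safety filter is applied. Collision avoidance during a transfer is required only where we say so.

## III. Flocking-Cohesion Dynamics

### A. Motion at Zero Error

Let $q_i=-\nabla J(p_i)/d$. The equations $e_i=0$ are equivalent to
$$q_i=q_0+\sum_{j=1}^nK_{ij}o_j.\tag{2}$$
The flocking states therefore form the manifold $M=\mathbb R^2\times\mathbb T^n$, with points $x=(q_0,z)$.

**Proposition III.1** (Reduced Model). *Under Assumption II.1 there is $d_1\in(0,\infty]$, with $d_1=\infty$ for quadratic $J$, such that the following holds for $d<d_1$. At every flocking state and for every leader input, (1) has a unique solution. The error remains zero, and the motion is*
$$\dot q_0=u,\qquad \sum_{j=1}^nG_{ij}\dot\theta_j=-\det(H_io_i,u),\qquad G_{ij}=K_{ij}\langle H_io_i,o_j\rangle,\tag{3}$$
*where $u=v_0H_0o_0/d$ and $G$ is invertible. The fields $X_u$ defined by (3) are $C^1$ and complete, and the leader can execute every maneuver.*

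*Proof.* See Appendix A.

### B. Synchrony Patterns

For a partition $\pi$ of the followers into $|\pi|$ cells, let $V_\pi\subset\mathbb C^n$ be the space of vectors that are constant on each cell. Call $\pi$ *balanced* if $LV_\pi\subset V_\pi$. Equivalently, followers in the same cell have equal fractions of their neighbors in each cell. This is lumpability of the random walk [12], and it is the normalized form of the balance condition for coupled cell networks [13].

The partition into singletons is balanced, and the spaces $V_\pi$ of balanced partitions are closed under intersection. The next definition therefore makes sense.

**Definition III.2** (Chambers). The *pattern* $\pi(x)=\pi(z)$ is the coarsest balanced partition $\pi$ with $z\in V_\pi$. For balanced $\pi$, put
$$M_\pi=\{x\in M:z\in V_\pi\},\qquad M_\pi^\circ=\{x\in M:\pi(x)=\pi\}.$$
A *chamber* is a connected component of a stratum $M^\circ_\pi$.

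There are finitely many chambers, since the strata are semialgebraic. They depend only on $\mathcal G$.

**Proposition III.3** (Obstructions). *For $d<d_1$, no trajectory of (3) leaves its chamber. The pattern of a collision-free state is the partition into singletons. Two collision-free states lie in the same chamber if and only if the headings in each twin class have the same cyclic order in both.*

*Proof.* See Appendix A.

The cyclic-order condition is empty for classes with at most two members.

### C. Alignment behind the Leader

**Proposition III.4** (Alignment). *Let $J$ be quadratic, and let the leader move with constant nonzero velocity in the unit direction $\zeta$. From every flocking state, each $o_i$ converges to $\zeta$ or to $-\zeta$.*

*Proof.* See Appendix A.

## IV. Leader Steering and Safety

### A. Quadratic Fields

**Theorem IV.1** (Exact Lie Rank). *Let $H>0$ be constant and not scalar, and let $d>0$. At every $x\in M$, the fields $X_u$ and their iterated brackets span $T_xM_{\pi(x)}$, which has dimension $|\pi(x)|+2$. Consequently, the reachable sets are exactly the chambers.*

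*Proof.* See Appendix B.

The proof extends the heading dynamics to complex $z$. Near infinity, anisotropy reduces them to a simple network system whose brackets can be computed. Proposition III.4 forces every invariant algebraic variety with a point on $\mathbb T^n$ to reach this region.

**Corollary IV.2** (Safe Steering). *In the setting of Theorem IV.1, let $\mathcal S\subset M$ be a connected open set of collision-free states. The leader can steer any state of $\mathcal S$ to any other without leaving $\mathcal S$.*

*Proof.* The rank is $n+2$ throughout $\mathcal S$, so the Chow–Rashevskii theorem applies to $\mathcal S$. ∎

For example, let $\mu_{ij}=\|\nabla J(p_i)-\nabla J(p_j)\|$, and let $0<d_r<r$ be the safety margin and communication range of [1]. One may take any component of the set where $d_r<\mu_{ij}<r$ on edges and $\mu_{ij}>r$ on non-edges. The transfer then preserves both the margin and the range-induced graph.

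### B. General Fields

**Theorem IV.3** (Reachable Sets). *Let $J$ satisfy Assumption II.1 and not be a round paraboloid. For every connected graph $\mathcal G$ there is $d_0\in(0,d_1]$, with $d_0=\infty$ for quadratic $J$, such that for $0<d<d_0$ the reachable sets are exactly the chambers.*

*In particular, the leader can steer one collision-free flocking state to another if and only if each twin class has the same cyclic order of headings in both.*

*Proof.* See Appendix C.

The threshold $d_0$ is independent of the two states. They may be arbitrarily far apart and arbitrarily close to synchrony. The usual robustness of controllability on compact sets [15] does not give this, because the Lie rank drops on the boundary of a chamber. We show in addition that the leader can amplify every small deviation from synchrony.

**Remark IV.4.** The restriction on $d$ cannot simply be deleted, since (1) may have no solution. On the path $0$–$1$–$2$, take a flocking state of $J=-\|p\|^2/2$ with $o_0=o_1=(1,0)^\top$ and $o_2=(0,1)^\top$. Modify $J$ near $p_1$ and $p_2$, keeping its gradients at these points, so that
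$$H_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad H_2=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$
Assumption II.1 is preserved if the quadratic corrections are multiplied by radial cutoffs $\chi(\rho)\in[0,1]$ with $|\rho\chi'|+|\rho^2\chi''|$ small. Then (1) requires $2v_1=v_0+v_2$ and $v_2=2v_1$, which is impossible for $v_0\ne0$.

### C. The Round Paraboloid

The Möbius mechanism of [9]–[11] shows that the excluded field is a true exception.

**Proposition IV.5** (Cross-ratios). *Let $J$ be a round paraboloid and $d>0$. If four twins have distinct headings, the cross-ratio of their $z_i$ is constant along every trajectory of (3). On a graph with four twins, no open chamber is therefore a reachable set.*

*Proof.* See Appendix D.

Thus, under Assumption II.1, the chambers are the reachable sets for every connected graph and all sufficiently small offsets **if and only if** $J$ is not a round paraboloid.

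## V. Examples

*1) Complete graph:* Linear consensus with one leader has a one-dimensional controllable subspace on this graph. Under Theorem IV.3, the flock has $(n-1)!$ open reachable sets of dimension $n+2$, and their union is dense in $M$.

*2) Cycles:* A cycle with at least five agents has a reflection fixing the leader, so linear consensus is uncontrollable. It has no twins. Under Theorem IV.3, all collision-free flocking states are mutually reachable.

*3) The field simulated in [1]:* For $J=-x^2-y^2$ and the complete graph on five agents, the four followers conserve a cross-ratio. This invariant disappears for every offset when $y^2$ is replaced by $(1+\delta)y^2$, for any $\delta>0$. It also disappears, for sufficiently small offsets, when a nonzero $C^3$-small bump is added to $J$ in an arbitrarily small disc.

## VI. Conclusions

For quadratic fields and for small offsets, synchrony patterns and the chambers they bound are the only restrictions on steering this flock, unless the field is a round paraboloid. The proof gives no explicit value of $d_0$ for non-quadratic fields and no bound on the length of a maneuver. Collision-free transfers have been established only for non-round quadratic fields. The reachable sets of the round paraboloid on a general graph are not determined here.

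## Appendix A: Flocking-Cohesion Dynamics

### A. Proof of Proposition III.1

We have $\dot e_i=v_iH_io_i-d\,\omega_io_i^\perp-\beta_i$. Expanding $\beta_i$ in the basis $H_io_i,\ o_i^\perp$ shows that (1) is equivalent to
$$\dot e_i=-k_{fv}\langle e_i,H_io_i\rangle H_io_i-k_{f\omega}\langle e_i,o_i^\perp\rangle o_i^\perp .$$
Hence zero error persists, and at a flocking state (1) says exactly that $\dot e_i=0$ for all $i$. By (2), this means
$$v_iH_io_i/d=u+\sum_jK_{ij}\omega_jo_j^\perp .$$
Applying $\det(H_io_i,\cdot)$ gives (3). Conversely, a solution of (3) determines each $v_i$ uniquely.

Replace every $H_i$ in $G$ by $H_0$. Then $DG$ becomes the entrywise product of $DK$ and the Gram matrix $(\langle H_0o_i,o_j\rangle)$, whose diagonal entries are at least $a$. By the Schur product theorem, this product is at least $a\lambda_{\min}(DK)I$.

For quadratic $J$ nothing has been changed. In general, (2) and Assumption II.1 give $\|H_i-H_0\|=O(d)$ uniformly on $M$. So $G^{-1}$ is uniformly bounded for small $d$, and each $X_u$ is $C^1$ and bounded, hence complete.

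A line segment in $q_0$ corresponds to a regular $C^2$ arc in $p_0$, which a unicycle can follow. Before each segment the leader turns on the spot. During the turn $u=0$, and the followers rest. ∎

### B. Proof of Proposition III.3

Let $\pi$ be balanced and $x\in M_\pi$. Since $KV_\pi=V_\pi$, (2) shows that followers in one cell have the same position. This proves the claim about collision-free patterns.

It also shows that $H_io_i$ is constant on cells. Thus $G$ preserves $V_\pi$, and the right side of the heading equation in (3) lies in $V_\pi$. So $X_u$ is tangent to the closed submanifold $M_\pi$, and trajectories neither enter nor leave it. The chambers are therefore invariant.

The open stratum is the complement of all $M_\pi$ with $|\pi|<n$. Those of codimension at least two do not disconnect any connected open set. Codimension one occurs when $\pi$ merges a single pair, and such a partition is balanced exactly when the pair are twins. The components of the set where twins have distinct headings are labelled by the cyclic orders. ∎

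### C. Proof of Proposition III.4

Here $u=cH\zeta$ with $c>0$. Put $\Psi(\theta)=\sum_{i=1}^nN_i\langle o_i,\zeta\rangle$, so that $\partial_i\Psi=N_i\det(o_i,\zeta)$. Equation (3) becomes
$$DG\,\dot\theta=-c\det(H)\,\nabla\Psi .$$
Since $DG$ is symmetric positive definite, this is a gradient flow on a compact manifold. Its critical points are the $2^n$ points with $o_i=\pm\zeta$, and every trajectory converges to one of them. ∎

## Appendix B: Proof of Theorem IV.1: Exact Lie Rank

A regular vector field is *tangent* to a subvariety if it preserves its ideal. Its local flow then preserves the subvariety. We use three standard facts about complex affine varieties.

- **(F1)** A vector field that preserves an ideal is tangent to every irreducible component of its zero set [16].
- **(F2)** On an irreducible variety of dimension $m+1$, each component of the zero set of a nonzero regular function has dimension $m$ [17].
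- **(F3)** A nonempty Zariski-open subset of an irreducible variety is dense in the Euclidean topology [17].

### A. Complex Extension and Its Limit

Rotate the plane so that $H=\operatorname{diag}(h_1,h_2)$, and put $\kappa=(h_1-h_2)/(h_1+h_2)$. Then $0<|\kappa|<1$. Identifying $\mathbb R^2$ with $\mathbb C$, we have $Ho_i=\frac{h_1+h_2}2(z_i+\kappa/z_i)$. The condition $\det(Ho_i,\dot q_i)=0$ becomes
$$\dot{\bar q}_i-\kappa\dot q_i=(1-\kappa^2)\phi_i\dot q_i,\qquad \phi_i=(z_i^2+\kappa)^{-1}.$$
Substitute $\dot q=u\mathbf 1+K\dot z$ and $\dot{\bar q}=\bar u\mathbf 1-K[z^{-2}]\dot z$, and multiply by $L$. This gives
$$R(z)\dot z=(\bar u-\kappa u)L\mathbf 1-(1-\kappa^2)u\,L\phi,\qquad R(z)=\kappa I+[z^{-2}]+(1-\kappa^2)L[\phi]K.\tag{4}$$
On $\mathbb T^n$, comparing entries gives $G=\frac{h_1+h_2}4[z+\kappa z^{-1}]\,KR\,[z]$, so $R$ is invertible there.

Let $\mathcal U\supset\mathbb T^n$ be the subset of $(\mathbb C^*)^n$ where $R$ is defined and invertible. On $\mathcal U$, define
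$$B=\kappa R^{-1}L\mathbf 1,\qquad F=\kappa R^{-1}L\phi .$$
By (4), the heading parts of the fields $X_u$ extend to $\mathcal U$ and have the same complex span as $B,F$. Both $B$ and $F$ are tangent to $V_\pi$ for every balanced $\pi$.

Let $\mathfrak g$ be the complex span of all brackets of $B,F$ of length at least two. The fields $X_u$ do not depend on $q_0$, so their brackets have no $q_0$-component. Also, $T_z\mathbb T^n$ is a real form of $\mathbb C^n$. The Lie rank of (3) at $x$ is therefore $2+\dim_{\mathbb C}\mathfrak g(z)$. Since $\mathfrak g(z)\subset V_{\pi(z)}$, it remains to prove
$$\dim\mathfrak g(z)\ge|\pi(z)|\qquad\text{for all }z\in\mathbb T^n.\tag{5}$$

Put $B_\varepsilon(t)=B(t/\varepsilon)$ and $F_\varepsilon(t)=\varepsilon^{-2}F(t/\varepsilon)$. We have $R(t/\varepsilon)=\kappa I+O(\varepsilon^2)$. Because $\kappa\ne0$, these fields are regular on the affine variety
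$$\widehat{\mathcal U}=\{(\varepsilon,\varepsilon z):\varepsilon\ne0,\ z\in\mathcal U\}\ \cup\ \big(\{0\}\times(\mathbb C^*)^n\big),$$
which is Zariski-open in $\mathbb C^{n+1}$, and
$$B_0=L\mathbf 1,\qquad F_0(t)=Lt^{-2}.\tag{6}$$
This is the step that uses anisotropy.

For a complex combination $A$ of formal brackets of length at least two, let $A_\varepsilon$ be its value on $(B_\varepsilon,F_\varepsilon)$. Let $\mathfrak g_\varepsilon$ be the space of all such $A_\varepsilon$. For $\varepsilon\ne0$, the map $z\mapsto\varepsilon z$ carries $\mathfrak g$ onto $\mathfrak g_\varepsilon$.

### B. Two Lemmas on the Limit

Both lemmas use repeated brackets with a constant field, a classical device [18], followed by a Vandermonde argument.

**Lemma B.1.** *Let $Y\subset(\mathbb C^*)^n$ be an irreducible closed subvariety to which $B_0$ and $F_0$ are tangent. If $Y$ contains a point $s\in\{\pm1\}^n$, then $Y=V_\pi\cap(\mathbb C^*)^n$ for a balanced partition $\pi$.*

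*Proof.* Put $i,j$ in the same cell of $\pi$ when $t_i/t_j$ is constant on $Y$. The constant is $s_i/s_j$, so $Y\subset[s]V_\pi$. Let $U\subset[s]V_\pi$ be the space of constant fields tangent to $Y$. It contains $L\mathbf 1$.

Take $c\in U$. On $Y$, the functions $\rho_C=c_i/t_i$ and $\tau_C=t_i^{-2}$ do not depend on the choice of $i$ in a cell $C$. For $k\ge1$, the $k$-fold bracket of $c$ with $F_0$ restricts on $Y$ to
$$(-1)^k(k+1)!\sum_C\rho_C^k\,\tau_C\,L\mathbf 1_C .$$
By the definition of $\pi$, the nonzero $\rho_C$ are distinct elements of the function field $\mathbb C(Y)$. Solving the Vandermonde system over this field shows that $L\mathbf 1_C\in U$ whenever $c$ is nonzero on $C$.

Now $L\mathbf 1$ is nonzero on each cell adjacent to the leader, and $L\mathbf 1_C$ is nonzero on each other cell adjacent to $C$. Connectedness gives $LV_\pi\subset U\subset[s]V_\pi$. Counting dimensions, these three spaces are equal. Since $\dim Y\ge\dim U$, we get $Y=[s]V_\pi\cap(\mathbb C^*)^n$.

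Each cell $C'$ is adjacent to the leader or to another cell $C$. Accordingly, $L\mathbf 1$ or $-L\mathbf 1_C$ is nonnegative and not identically zero on $C'$. It is also a multiple of $s$ on $C'$. So $s$ is constant on cells, and $LV_\pi=[s]V_\pi=V_\pi$. ∎

For balanced $\pi$, let $W=\mathbb C^n/V_\pi$. If a field $A$ is tangent to $V_\pi$, its Jacobian at $t\in V_\pi$ induces a *normal derivative* $\nu A(t)\in\operatorname{End}W$.

**Lemma B.2.** *Let $\pi$ be balanced.*

*(a) There is $t^*\in V_\pi\cap(\mathbb C^*)^n$ such that $\dim\mathfrak g_\varepsilon(t)\ge|\pi|$ for all $(\varepsilon,t)$ near $(0,t^*)$, with strict inequality if $t\notin V_\pi$.*

*(b) For every $z$ in a nonempty Zariski-open subset of $V_\pi\cap\mathcal U$, there is $A\in\mathfrak g$ such that $A(z)=0$ and $\nu A(z)\otimes I+I\otimes\nu A(z)$ is invertible.*

*Proof.* Associate with $A$ the pair $jA=(A|_{V_\pi},\nu A)$, viewed as a fiberwise linear vector field on $V_\pi\times W$. The map $j$ preserves brackets. Let $\mathcal E$ be the span of $j\mathfrak g_0$ over the function field $\mathbb C(V_\pi)$. By the Leibniz rule, $\mathcal E$ is stable under brackets with its own elements, with $jB_0$ and with $jF_0$.

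Suppose that $c=L\mathbf 1$, or that $c\in V_\pi$ is constant and $(c,0)\in\mathcal E$. Bracketing $jF_0$ repeatedly with $(c,0)$ shows that
$$\sum_C\Big(\frac{c_C}{t_C}\Big)^k\Big(t_C^{-2}L\mathbf 1_C,\ -(k+2)\,t_C^{-3}L[\mathbf 1_C]\Big)\in\mathcal E\qquad(k\ge1).$$
Here $c_C,t_C$ are the values on the cell $C$, and the matrices act on $W$.

For distinct nonzero $\rho$, the sequences $(\rho^k)_{k\ge1}$ and $((k+2)\rho^k)_{k\ge1}$ are jointly linearly independent. Hence $(L\mathbf 1_C,0)$ and $(0,L[\mathbf 1_C])$ lie in $\mathcal E$ whenever $c_C\ne0$. As in Lemma B.1, connectedness extends this to every cell. So $\mathcal E$ contains $V_\pi\times\{0\}$ and $(0,L)$.

Write a basis of $V_\pi\times\{0\}$ and the element $(0,L)$ as combinations of elements of $j\mathfrak g_0$. Choose $t^*$ away from the poles of the coefficients, and freeze the coefficients there. With $m=|\pi|$, we obtain bracket combinations $A^0,\dots,A^m$ such that
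$$A^1_0(t^*),\dots,A^m_0(t^*)\text{ form a basis of }V_\pi,\qquad A^0_0(t^*)=0,\qquad \nu A^0_0(t^*)=L.$$

Identify $W$ with a complement of $V_\pi$. Near $(0,t^*)$, the $V_\pi$-components of $A^1_\varepsilon(t),\dots,A^m_\varepsilon(t)$ remain a basis. So there are rational functions $\alpha_k(\varepsilon,t)$, regular and zero at $(0,t^*)$, such that
$$A^0_\varepsilon(t)-\sum_{k=1}^m\alpha_k(\varepsilon,t)A^k_\varepsilon(t)\in W.\tag{7}$$
This vector vanishes for $t\in V_\pi$, because all the fields are tangent to $V_\pi$. It therefore equals $\Lambda(\varepsilon,t)t_W$, where $t_W$ is the $W$-component of $t$, the matrix $\Lambda$ is continuous, and $\Lambda(0,t^*)$ is the invertible map induced by $L$. Thus (7) is nonzero for nearby $t\notin V_\pi$. This proves (a).

For $t\in V_\pi$, freezing the $\alpha_k$ in (7) gives an element of $\mathfrak g_\varepsilon$ that vanishes at $t$. Its normal derivative $\Lambda'=\nu A^0_\varepsilon-\sum_k\alpha_k\,\nu A^k_\varepsilon$ is rational in $t$. Fix a small $\varepsilon\neq0$. At $t^*$ the eigenvalues of $\Lambda'$ have positive real part, so $\det(\Lambda'\otimes I+I\otimes\Lambda')$ is not identically zero. Returning to $z=t/\varepsilon$ proves (b). ∎

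### C. Proof of (5)

Fix $z^0\in\mathbb T^n$ and let $\varrho=\dim\mathfrak g(z^0)$. The set $\{z\in\mathcal U:\dim\mathfrak g(z)\le\varrho\}$ is defined by the minors of order $\varrho+1$ of elements of $\mathfrak g$. The identity $\partial_BA=[B,A]+(\partial B/\partial z)A$ shows that $B$ preserves the ideal of these minors, and the same holds for $F$. Let $Z$ be an irreducible component through $z^0$, and put $m=\dim Z$. By (F1), $B$ and $F$ are tangent to $Z$.

Trajectories of (3) from $z^0$ remain in the closed set $Z\cap\mathbb T^n$. By Proposition III.4, for each $\zeta\in\mathbb T$ there is $s\in\{\pm1\}^n$ with $\zeta s\in Z$. Some $s$ occurs for infinitely many $\zeta$. Since $Z$ is algebraic, it contains $\mathbb C^*s\cap\mathcal U$.

Let $\widehat Z$ be the Zariski closure in $\widehat{\mathcal U}$ of $\{(\varepsilon,\varepsilon z):\varepsilon\ne0,\ z\in Z\}$. It is irreducible of dimension $m+1$ and contains $(0,s)$. The fields $(0,B_\varepsilon)$ and $(0,F_\varepsilon)$ are tangent to $\widehat Z$ and annihilate $\varepsilon$.

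By (F1) and (F2), a component of $\widehat Z\cap\{\varepsilon=0\}$ through $s$ has dimension $m$ and satisfies the hypotheses of Lemma B.1. It therefore equals $V_\pi\cap(\mathbb C^*)^n$, with $\pi$ balanced and $|\pi|=m$. In particular, $\widehat Z$ contains the point $(0,t^*)$ of Lemma B.2.

Suppose that $Z\not\subset V_\pi$. By (F3), $(0,t^*)$ is a limit of points $(\varepsilon,\varepsilon z)$ with $\varepsilon\neq0$ and $z$ a smooth point of $Z$ outside $V_\pi$. At such points $\mathfrak g(z)\subset T_zZ$, so $\dim\mathfrak g(z)\le m$. This contradicts Lemma B.2(a).

Hence $Z\subset V_\pi$, and $Z=V_\pi\cap\mathcal U$ by dimension. By Lemma B.2(a), $Z$ contains points where $\dim\mathfrak g\ge m$, so $m\le\varrho$. Finally, $z^0\in V_\pi$ gives $|\pi(z^0)|\le m\le\varrho$, which is (5).

The statement on reachable sets follows from Proposition III.3 and the Chow–Rashevskii theorem applied to each chamber. ∎

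## Appendix C: Proof of Theorem IV.3: Reachable Sets

Choose $p^\circ$ with $H(p^\circ)$ not scalar. Put $g^\circ=-\nabla J(p^\circ)$ and $\mathsf H=H\circ(-\nabla J)^{-1}$. In the translated coordinate $\hat q_0=q_0-g^\circ/d$, the chambers are unchanged and
$$H_i=\mathsf H\Big(g^\circ+d\,\hat q_0+d\sum_jK_{ij}o_j\Big).$$
Thus (3) defines complete fields $X^d_u$ for $|d|<d_1$, all tangent to every $M_\pi$. For maneuvers of a fixed length, $\Phi^d_w(x)$ is $C^1$ in $(d,w,x)$. The fields $X^0_u$ are those of the quadratic field with matrix $H(p^\circ)$. By Theorem IV.1, their orbits are the chambers.

Near a state $x$ with pattern $\sigma$, we use coordinates $(y,\xi)$, affine in $(\hat q_0,\theta)$, in which $x=(0,0)$ and $M_\sigma=\{\xi=0\}$.

### A. Correction and Amplification

**Lemma C.1.** *For each state $x$ there is a maneuver $w_x$, with $\Phi^0_{w_x}=\mathrm{id}$, that has the following property. If $d_k\to0$ and $x_k\to x$, there are maneuvers $w_k\to w_x$ with $y(\Phi^{d_k}_{w_k}(x_k))=0$ for all large $k$.*

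*Proof.* The chamber of $x$ is covered by the images of countably many smooth maps $w\mapsto\Phi^0_w(x)$, one for each length. By Sard's theorem, one of them is a submersion at some $w'$. Let $w_x$ be $w'$ followed by its inverse maneuver. Then $\Phi^0_{w_x}=\mathrm{id}$, and $w\mapsto y(\Phi^0_w(x))$ is a submersion at $w_x$. The implicit function theorem gives the claim. ∎

**Lemma C.2.** *Every chamber $\Omega'\subset M^\circ_\sigma$ contains a state $x$ with the following property. For each nonzero $\xi\in T_xM/T_xM_\sigma$, there is a maneuver $w$ with $\Phi^0_w(x)=x$ whose normal derivative $\Lambda$ at $x$ satisfies $\|\Lambda\xi\|>2\|\xi\|$.*

*Proof.* A nonzero polynomial on $V_\sigma$ cannot vanish on an open subset of $V_\sigma\cap\mathbb T^n$. We may therefore choose $x\in\Omega'$ whose headings $z$ satisfy Lemma B.2(b). Put $W_{\mathbb R}=T_xM/T_xM_\sigma$, whose complexification is $W$. Let $\mathcal H\subset GL(W_{\mathbb R})$ be the group of normal derivatives of the maps $\Phi^0_w$ that fix $x$.

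Suppose that some $\xi\ne0$ has a bounded $\mathcal H$-orbit. On the span of this orbit, $\mathcal H$ acts as a bounded group, and so has compact closure. Averaging $\xi\otimes\xi$ over the closure gives a nonzero $\mathcal H$-fixed tensor $S\in W_{\mathbb R}\otimes W_{\mathbb R}$.

Lift the fields $X^0_u$ to $\Omega'\times(W_{\mathbb R}\otimes W_{\mathbb R})$ by their normal derivatives. Since $\mathcal H$ fixes $S$, the orbit of $(x,S)$ projects injectively to $\Omega'$. By the orbit theorem, it is a manifold of dimension at most $\dim\Omega'$. Its tangent space at $(x,S)$ contains the lifted fields and brackets, and these project onto $T_x\Omega'$. It therefore contains no nonzero vertical vector.

Consequently, every real bracket combination $A$ with $A(x)=0$ satisfies
$$(\nu A\otimes I+I\otimes\nu A)S=0.$$
An element of $\mathfrak g$ that vanishes at $z$ has the form $A'+\mathrm iA''$, where $A',A''$ are real bracket combinations that vanish at $z$. So the same identity holds for it, contradicting Lemma B.2(b). Every nonzero $\xi$ thus has an unbounded orbit. ∎

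### B. Conclusion of the Proof

The quadratic case is Theorem IV.1. In general, the chambers are invariant, so we must show that each is a single orbit for small $d$.

Suppose not. Since there are finitely many chambers, there are offsets $d_k\to0$, a chamber $\Omega\subset M^\circ_\pi$, a state $x_\Omega\in\Omega$, and $X^{d_k}$-orbits $O_k\subset\Omega$ with $x_\Omega\notin O_k$.

*Step 1: The orbits accumulate only on smaller strata.* Let $E$ be the set of all subsequential limits of points $x_k\in O_k$. It is nonempty, because every orbit meets the compact set $\{\hat q_0=0\}$. It is invariant under every $\Phi^0_w$, so it is a union of chambers.

If $x_\Omega\in E$, Lemma C.1 and the invariance of $M_\pi$ give $x_\Omega\in O_k$ for some $k$, which is false. So $E$ misses $\Omega$. Since $E\subset\overline\Omega$, every state in $E$ has a pattern strictly coarser than $\pi$.

*Step 2: A transversal disc.* Choose a chamber $\Omega'\subset E$ whose pattern $\sigma$ has the largest number of cells. No $O_k$ meets $M_\sigma$. Take $x\in\Omega'$ as in Lemma C.2.

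The pattern of every state near $x$ refines $\sigma$. By maximality, $E$ coincides with $M_\sigma$ near $x$. A small closed disc $\Delta=\{y=0,\ \|\xi\|\le\delta\}$ therefore meets $E$ only at $x$.

Pass to a subsequence along which points of $O_k$ converge to $x$. By Lemma C.1, $O_k$ meets $\Delta$ for large $k$. The numbers
$$\delta_k=\sup\{\|\xi\|:(0,\xi)\in O_k\cap\Delta\}$$
are positive, because $O_k$ misses $M_\sigma$. They tend to zero, because $E\cap\Delta=\{x\}$.

*Step 3: Amplification.* Choose $(0,\xi_k)\in O_k\cap\Delta$ with $\|\xi_k\|>\delta_k/2$. Along a further subsequence, $\xi_k/\|\xi_k\|\to\hat\xi$. Lemma C.2 gives $w$ with $\Phi^0_w(x)=x$ and $\|\Lambda\hat\xi\|>2$.

Apply Lemma C.1 to the points $\Phi^{d_k}_w(0,\xi_k)$, which converge to $x$. For large $k$, the resulting maps $\Xi_k=\Phi^{d_k}_{w_k}\circ\Phi^{d_k}_w$ send $(0,\xi_k)$ to points $(0,\xi_k')\in O_k\cap\Delta$. These maps preserve $M_\sigma$ and converge to $\Phi^0_w$ in $C^1$ near $x$. Hence
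$$\xi_k'=\int_0^1\partial_\xi(\xi\circ\Xi_k)(0,\tau\xi_k)\,\xi_k\,d\tau=\Lambda\xi_k+o(\|\xi_k\|).$$
For large $k$ we obtain $\|\xi'_k\|>2\|\xi_k\|>\delta_k$, contradicting the definition of $\delta_k$.

The reachable sets are thus the chambers for all small $d$. The statement on collision-free states follows from Proposition III.3. ∎

## Appendix D: Proof of Proposition IV.5: Cross-ratios

A twin class is an independent set or a clique. Subtracting the equations $e_i=0$ and $e_j=0$ of two of its members gives $z_i-z_j=\lambda(q_i-q_j)$. Here $\lambda=1$ in the first case and $\lambda=1+1/N_i$ in the second. So $c=\lambda q_i-z_i$ is the same for all members.

Since $H$ is scalar, $\dot c+\dot z_i=\lambda\dot q_i$ is parallel to $z_i$, while $\dot z_i$ is perpendicular to $z_i$. Therefore
$$\dot z_i=\tfrac12\big(\dot{\bar c}\,z_i^2-\dot c\big).$$
All members solve the same Riccati equation, and the cross-ratio of four solutions of a Riccati equation is constant. The cross-ratio is not constant on any open subset of $M$, which proves the last claim. ∎
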